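# A tight logarithmic approximation threshold for chance-constraint and penalized two-stage vehicle routing with independent demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the vehicle routing problem with stochastic demands, route failures are usually controlled either by bounding their probability by $\epsilon$ or by charging $\gamma$ times their expected recourse cost. We compare these approaches on metric instances with an unrestricted number of routes. The demands are independent and at most the vehicle capacity, and their distributions are given explicitly but are otherwise arbitrary. First, we show that for $\epsilon\le 1/2$ and $\gamma=1/\epsilon$ the two optimal values differ by at most an absolute constant factor. Next, we prove that the approximation threshold of the chance-constraint problem is $\Theta(\log(1/\epsilon))$. Our algorithm runs in polynomial time for each fixed $\epsilon\le1/2$ and relaxes neither the capacity nor the failure probability. Unless P = NP, its ratio is optimal up to a constant factor for every sufficiently small fixed $\epsilon$, even if each demand takes five values. The worst-case integrality gap of the set-partitioning relaxation has the same order. For large fixed $\gamma$, the threshold of the penalized two-stage problem is $\Theta(\log\gamma)$.

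*Keywords:* Routing, Stochastic programming, Chance constraints, Approximation algorithms, Hardness of approximation

## 1. Introduction

In the Vehicle Routing Problem with Stochastic Demands (VRPSD), routes are planned before the demands are known, so a vehicle may run out of capacity. The *chance-constraint* approach (CC-VRPSD) accepts a route only if it fails with probability at most $\epsilon$ (Stewart & Golden (1983); Dinh et al. (2018)). The *two-stage* approach (2S-VRPSD) pays for the additional trips to the depot (Gendreau et al. (1995)).

Fukasawa et al. (2022) asked what is gained or lost by choosing one approach over the other. They introduced a *combined* model (2SCC-VRPSD) and proved worst-case bounds between models that share a feasible region. They also studied, by experiment, the effect of changing $\epsilon$ and of multiplying the recourse cost by a penalty $\gamma$. Their work suggests two questions. Can a penalty take the place of a chance constraint? And how much harder does the problem become as one asks for more reliable routes?

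Without a penalty, routing with recourse has constant-factor approximations (Gupta et al. (2012)). Zhao & Xiao (2026) recently obtained the ratios 2 and 3 for splittable and unsplittable deliveries. These algorithms do not try to make failures rare. Gørtz et al. (2012) consider penalized recourse in a different model, where customers are assigned to vehicles after all demands are revealed. For $n$ customers with independent demands, their ratio is $O(\log(n\gamma)/\log\log(n\gamma))$.

For chance constraints, the closest results concern packing problems, which have no routing cost. Kleinberg et al. (2000) give bin packing guarantees that are sublogarithmic in $1/\epsilon$ when each size has a single nonzero value. Li & Yuan (2013) handle arbitrary independent sizes, but enlarge the capacity. De (2018) keeps the capacity in the knapsack problem, for several restricted classes of distributions. For CC-VRPSD with arbitrary independent demands, tour partitioning and Markov's inequality give the ratio $O(1/\epsilon)$. We know of no published improvement, and of no lower bound that grows with $1/\epsilon$.

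In this paper we answer both questions up to constant factors. We assume metric costs, an unrestricted number of routes, and independent demands that do not exceed the capacity.

- For $\epsilon\le1/2$, the chance-constraint problem with tolerance $\epsilon$ and the two-stage problem with penalty $1/\epsilon$ have optimal values within an absolute constant factor, on every instance (Theorem 6).
- For each fixed $\epsilon\le 1/2$, CC-VRPSD has a polynomial-time $O(\log(1/\epsilon))$-approximation whose routes satisfy the chance constraint exactly (Theorem 12).
- For every sufficiently small fixed $\epsilon$, this is best possible up to a constant factor unless P = NP. The worst-case gap of the set-partitioning relaxation is also $\Theta(\log(1/\epsilon))$ (Theorem 17).

Corollary 18 gives the resulting thresholds for the two-stage and combined models.

## 2. Preliminaries

We mostly follow the notation of Fukasawa et al. (2022). We write $[t]=\{1,\dots,t\}$ and $w(U)=\sum_{i\in U}w_i$. An inequality between a vector and a number is meant in every coordinate.

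An instance $\mathcal I$ has a complete graph on $V=\{0\}\cup V_+$, where $0$ is the depot and $|V_+|=n$. The edge costs $c$ are positive integers that satisfy the triangle inequality. The capacity is a positive integer $C$. Customer $i$ has a random demand $d_i\in\{0,\dots,C\}$ with mean $\bar d_i$, given by a list of values and rational probabilities. **The demands are independent unless stated otherwise.** The encoding length of the instance is $\langle\mathcal I\rangle$. The parameters $\epsilon\in(0,1/2]$ and $\gamma\ge1$ are rational.

A *route* $R=(v_1,\dots,v_\ell)$ starts and ends at the depot, and we also write $R$ for its set of customers. Every nonempty subset of $R$ defines a route of cost at most $c(R)$, by shortcutting. A *plan* $\mathcal R$ is a family of routes that partitions $V_+$.

Unlike Fukasawa et al. (2022), we leave the number of routes free. With a prescribed number, even feasibility is NP-hard, since it contains bin packing. See Hoogendoorn & Spliet (2025) for a discussion of this modelling choice.

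Let $\varphi(U)=\mathsf P(d(U)>C)$. A set or route $U$ is *$\epsilon$-feasible* if $\varphi(U)\le\epsilon$. Singletons are $\epsilon$-feasible, and so are subsets of $\epsilon$-feasible sets.

Under the detour-to-depot policy, a failure occurs at $v_j$ if, for some integer $t\ge1$,
$$d(\{v_1,\dots,v_{j-1}\})\le tC<d(\{v_1,\dots,v_j\}).$$
It costs $2c_{0v_j}$. The expected cost of the failures, in the better direction of $R$, is $Q(R)$. For a plan, $c$ and $Q$ are summed over its routes. The three models are
$$
\begin{aligned}
z_{\rm CC}(\epsilon)&=\min\{c(\mathcal R):\ \varphi(R)\le\epsilon\ \ \forall R\in\mathcal R\},\\
z_{\rm 2S}(\gamma)&=\min\{c(\mathcal R)+\gamma Q(\mathcal R):\ \bar d(R)\le C\ \ \forall R\in\mathcal R\},\\
z_{\rm 2SCC}(\epsilon,\gamma)&=\min\{c(\mathcal R)+\gamma Q(\mathcal R):\ \varphi(R)\le\epsilon\ \ \forall R\in\mathcal R\}.
\end{aligned}
$$
The set-partitioning relaxation of CC-VRPSD has one variable for each $\epsilon$-feasible route:
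$$z_{\rm LP}(\epsilon)=\min\Big\{\sum_R c(R)\lambda_R:\ \sum_{R\ni i}\lambda_R=1\ \ \forall i\in V_+,\ \lambda\ge0\Big\}.$$

We start with two standard tools. The first is the tour partitioning argument of Haimovich & Rinnooy Kan (1985) and Altinkemer & Gavish (1987). A *block* of a route is a set of consecutive customers.

**Lemma 1.** *Let $R=(v_1,\dots,v_\ell)$ and $a_1,\dots,a_\ell\ge0$. In polynomial time one can partition $R$ into routes of total cost at most $c(R)+\frac4\epsilon\sum_j a_jc_{0v_j}$, each of which is a singleton or a block with $\sum a_j\le\epsilon$.*

*Proof.* Place consecutive half-open intervals of lengths $a_1,\dots,a_\ell$ on the line. Choose $\xi$ uniformly in $[0,\epsilon)$, and mark $v_j$ if its interval meets $\xi+\epsilon\mathbb Z$. This has probability at most $a_j/\epsilon$. Serve each marked customer alone, and each maximal unmarked block by one route. A mark at $v_j$ adds at most $4c_{0v_j}$ to the cost. There are only $O(\ell)$ distinct outcomes, so we can take the best. □

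**Lemma 2.** *Let $w_i\in[0,\theta]^D$ for $i\in U$, and let $q$ be a positive integer. In time polynomial in $q$ and the input, one can partition $U$ into possibly empty sets $U_1,\dots,U_q$ with $\|w(U_j)-w(U)/q\|_\infty\le qD\theta$ for all $j$.*

*Proof.* Take a vertex of the nonempty polytope defined by $y\ge0$, $\sum_jy_{ij}=1$ for all $i$, and $\sum_iy_{ij}w_i=w(U)/q$ for all $j$. It has at most $|U|+qD$ positive entries, so at most $qD$ elements are assigned fractionally. Assign these arbitrarily. □

The next lemma collects two consequences of independence.

**Lemma 3.** *Let $R$ be an $\epsilon$-feasible route. Then the following hold.*

*(a) $Q(R)\le4\epsilon\,c(R)$ and $\bar d(R)\le3C$.*

*(b) $R$ can be partitioned into at most 31 sets that are $(\epsilon/8)$-feasible.*

*Proof.* For (a), reveal the demands in order, and close a batch whenever the demand accumulated since the previous batch exceeds $C$. Let $Z$ be the number of closed batches. By independence, $\mathsf P(Z\ge j)\le\epsilon^j$, so $\mathsf E[Z]\le2\epsilon$. A closed batch has demand at most $2C$. Hence $d(R)\le(2Z+1)C$, and there are at most $2Z$ failures. Each failure costs at most $c(R)$.

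For (b), repeatedly remove a shortest prefix with $\varphi>\epsilon/8$. If $b\ge1$ prefixes are removed, independence gives
$$e^{-2\epsilon}\le1-\epsilon\le1-\varphi(R)<e^{-b\epsilon/8},$$
so $b\le15$. Separate the last customer from each prefix. Together with the remainder, this gives at most 31 sets as required. □

Finally, we use two published results.

**Proposition 4** (Gupta et al. (2015), knapsack orienteering). *There is an absolute constant $\beta$ and a polynomial-time $\beta$-approximation for the following problem. Given a metric, a start vertex, nonnegative vertex rewards and sizes, a length bound and a size bound, find a path from the start vertex that obeys both bounds and has maximum reward.*

**Proposition 5** (Chlebík & Chlebíková (2008), building on Trevisan (2001)). *For every sufficiently large fixed $B$, it is NP-hard to approximate minimum dominating set within $\frac12\ln B$ in graphs of maximum degree less than $B$.*

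## 3. Theoretical bounds

### 3.1. Comparing the three approaches

Our first result says that a tolerance $\epsilon$ corresponds to a penalty $1/\epsilon$. We apply tour partitioning with failure probabilities in place of demands. The proof uses the fact that an overloaded block forces a recourse action, which also underlies the inequalities of Ota & Fukasawa (2026).

**Theorem 6.** *Every plan $\mathcal R$ satisfies*
$$z_{\rm CC}(\epsilon)\le c(\mathcal R)+\tfrac2\epsilon\,Q(\mathcal R),\tag{1}$$
*even if the demands are correlated. For independent demands, and with $\epsilon'=\min\{\epsilon,1/\gamma\}$,*
$$\tfrac12z_{\rm CC}(\epsilon)\le z_{\rm 2S}(1/\epsilon)\le25\,z_{\rm CC}(\epsilon),\qquad \tfrac12z_{\rm CC}(\epsilon')\le z_{\rm 2SCC}(\epsilon,\gamma)\le5\,z_{\rm CC}(\epsilon').\tag{2}$$

*Proof.* Orient $R\in\mathcal R$ in its better direction, and let $a_j$ be the probability of a failure at $v_j$. Then $Q(R)=2\sum_ja_jc_{0v_j}$. If a block has demand greater than $C$, the accumulated demand passes a positive multiple of $C$ inside it, so one of its customers has a failure. Therefore a block with $\sum a_j\le\epsilon$ is $\epsilon$-feasible, and Lemma 1 gives (1).

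The first lower bound in (2) follows from (1). So does the second when $\epsilon'=1/\gamma$, and it is immediate when $\epsilon'=\epsilon$.

By Lemma 3(a), a plan of $\epsilon'$-feasible routes has $\gamma Q(\mathcal R)\le4c(\mathcal R)$. This proves the second upper bound.

For the first, cut each $\epsilon$-feasible route greedily into maximal blocks of mean demand at most $C$. Two consecutive blocks have mean demand above $C$, and the route has mean demand at most $3C$. So there are at most five blocks. Each is $\epsilon$-feasible, and its penalized cost is at most five times its first-stage cost. □

Some remarks are in order. First, the theorem remains true if the constraints $\bar d(R)\le C$ are dropped from the two-stage model, because (1) holds for all plans.

Second, the upper bounds need independence. Put $n$ customers at mutual distance 1 and at distance $n$ from the depot. Let all demands equal $C$ with probability $\epsilon$, and let all be zero otherwise. Then $z_{\rm CC}(\epsilon)\le3n$. With $\gamma=1/\epsilon$, a route with $j$ customers has penalized cost at least $2nj$, so $z_{\rm 2S}(1/\epsilon)\ge2n^2$.

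### 3.2. An approximation algorithm

The main step is a pricing problem: given prizes on the customers, find an $\epsilon$-feasible route with nearly the best ratio of prize to cost. Rounding demands to a fine grid does not work, since a tiny change in a demand can change $\varphi$ by much more than $\epsilon$.

Like Li & Yuan (2013), we separate heavy from light customers and use a compound Poisson variable. However, we compare distributions by stochastic domination, at thresholds adapted to the unknown route. This is why no extra capacity is needed. Throughout this subsection,
$$h=\lceil\log_2(8/\epsilon)\rceil,\qquad L=2h,\qquad D=L+2,\qquad\theta=(100D)^{-3}.$$

**Definition 7.** A *template* consists of numbers $x_0\le\dots\le x_L$, each equal to zero or to a possible value of some demand, and an integer $r$ with $h\le r\le n+h$.

Let $J=x_\ell$, where the random index $\ell\in\{0,\dots,L\}$ satisfies $\mathsf P(\ell\ge l)=2^{-l}$ for $l=0,\dots,L$. Let $J_1,J_2,\dots$ be independent copies of $J$. The template is *safe* if
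$$\mathsf P(J_1+\dots+J_h+rx_0>C)\le\epsilon/2.$$
It gives customer $i$ the vector $w_i\in\mathbb R_+^D$ with entries
$$w_i(l)=\frac{2^l\,\mathsf P(d_i>x_l)}h\quad(0\le l\le L),\qquad w_i(L+1)=\frac{\mathsf E[\min\{d_i,x_0\}]}{rx_0}.$$
The last entry is zero if $x_0=0$. Customer $i$ is *light* if $w_i\le\theta$, and *heavy* otherwise.

A safe template certifies the chance constraint through $D$ linear inequalities.

**Lemma 8.** *Fix a safe template. If $U$ is a set of light customers with $w(U)\le1/64$, then $U$ is $\epsilon$-feasible.*

*Proof.* We use the Chernoff bound $\mathsf P(Z\ge t)\le(e\,\mathsf E[Z]/t)^t$, which holds for Poisson variables and for sums of independent variables in $[0,1]$.

Put $x_{L+1}=\infty$, with $0\cdot\infty=0$. Define $b_i=0$ if $d_i\le x_0$, and $b_i=x_l$ if $x_{l-1}<d_i\le x_l$. Then $d_i\le\min\{d_i,x_0\}+b_i$. The last coordinate of $w(U)$ gives
$$\mathsf P\Big(\sum_{i\in U}\min\{d_i,x_0\}>rx_0\Big)\le(e/64)^r\le2^{-h}.\tag{3}$$

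For $l\in[L+1]$, let $p_{il}=\mathsf P(x_{l-1}<d_i\le x_l)$, and let $N_{il}$ be independent Poisson variables with means $2p_{il}$. Lightness gives $\sum_lp_{il}\le h\theta\le1/2$. Since $1-e^{-2p}\ge p$ on $[0,1/2]$, the variable $\sum_lN_{il}x_l$ stochastically dominates $b_i$. Thus $b(U)$ is dominated by $\sum_lN_lx_l$, where the $N_l=\sum_{i\in U}N_{il}$ are independent Poisson variables with
$$\mathsf E[N_l]\le2\sum_{i\in U}\mathsf P(d_i>x_{l-1})\le h2^{-l}/16.$$
In particular, $\mathsf P(N_{L+1}>0)\le2^{-h}$.

Now draw $Z$ copies of $J$, where $Z$ is an independent Poisson variable of mean $h/8$. The numbers of copies with index $l\in[L]$ are independent Poisson variables of means at least $h2^{-l}/16$. So the sum of these copies dominates $\sum_{l\le L}N_lx_l$. Also, $\mathsf P(Z>h)\le(e/8)^h\le2^{-h}$. Safety therefore implies
$$\mathsf P(b(U)>C-rx_0)\le\epsilon/2+2\cdot2^{-h}.$$
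Adding (3) gives $\varphi(U)\le\epsilon/2+3\epsilon/8<\epsilon$. □

Conversely, every $(\epsilon/8)$-feasible set is close to having such a certificate.

**Lemma 9.** *Suppose that $\varphi(S)\le\epsilon/8$. There is a safe template for which $S$ has at most $8D/\theta$ heavy customers, and the set $S'$ of its light customers satisfies $w(S')\le8$.*

*Proof.* Let $x_l$ be the smallest integer $x\ge0$ such that
$$\sum_{i\in S}\min\{2^l\,\mathsf P(d_i>x)/h,\ \theta\}\le8.$$
These numbers are nondecreasing, and each is zero or a possible demand value. If $x_l>0$, minimality gives
$$\sum_{i\in S}\min\{2^l\,\mathsf P(d_i\ge x_l)/h,\ \theta\}>8.\tag{4}$$

Let $\mu_i=\mathsf E[\min\{d_i,x_0\}]$. If $x_0=0$, set $r=h$. Otherwise (4) gives $\mu(S)\ge8hx_0$, and we set $r=\lfloor\mu(S)/(4x_0)\rfloor$. In this case $h\le r\le n$ and $\mu(S)\le8rx_0$. In both cases,
$$\sum_{i\in S}\min\{w_i(l),\theta\}\le8\qquad\text{for }l=0,\dots,L+1.$$
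This proves the claims about heavy and light customers.

It remains to prove safety. Apply Lemma 2 with $q=4h$ to the summands of (4), using the coordinates $l$ with $x_l>0$. In each of these coordinates, every group has weight at least $2/h-4hD\theta\ge1/h$. Thus every group $U$ satisfies $\sum_{i\in U}\mathsf P(d_i\ge x_l)\ge2^{-l}$, and
$$\mathsf P(d(U)\ge x_l)\ge1-\exp(-2^{-l})\ge2^{-l-1}.$$
Consequently, $d(U)$ dominates the product of $J$ and an independent fair $0/1$ variable.

Let $S_1$ be the union of the $2h$ groups with the largest values of $\mu$, and let $S_2=S\setminus S_1$. Among $2h$ fair $0/1$ variables, at least $h$ equal one with probability at least $1/2$. Hence
$$\mathsf P(d(S_2)>C-rx_0)\ge\tfrac12\,\mathsf P(J_1+\dots+J_h>C-rx_0).$$

We also have $\mathsf P(d(S_1)\ge rx_0)\ge1/2$. This is trivial if $x_0=0$. Otherwise, $Y=\sum_{i\in S_1}\min\{d_i,x_0\}$ has mean at least $\mu(S)/2\ge\max\{2rx_0,4hx_0\}$ and variance at most $x_0\mathsf E[Y]$. Chebyshev's inequality gives $\mathsf P(Y<rx_0)\le4x_0/\mathsf E[Y]\le1/2$.

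Since $d(S_1)$ and $d(S_2)$ are independent,
$$\epsilon/8\ge\varphi(S)\ge\tfrac14\,\mathsf P(J_1+\dots+J_h+rx_0>C).\qquad\square$$

Next we find a good route under $D$ knapsack constraints. The loss must not depend on $D$, and we achieve this with the standard method of multiplicative weights. Below, $\pi\ge0$ is a nonzero vector of rational prizes whose encoding length is polynomial in $\langle\mathcal I\rangle$.

**Lemma 10.** *Fix a template. In time $\langle\mathcal I\rangle^{O(D^2)}$ one can compute a list of routes of light customers, each with $w(R)\le1/64$, with the following property. For every route $R^*$ of light customers with $w(R^*)\le8$ and $\pi(R^*)>0$, some listed route satisfies $\pi(R)/c(R)=\Omega(\pi(R^*)/c(R^*))$. The implied constant is absolute.*

*Proof.* Discard the heavy customers. Guess powers of two $\Lambda\in[c(R^*),2c(R^*)]$ and $P\in[\pi(R^*)/2,\pi(R^*)]$. Give customer $i$ the size $\|w_i\|_1\le1/(2D)$. The total size of $R^*$ is at most $8D$.

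Cut $R^*$ greedily into maximal blocks of path length at most $\Lambda/D^2$ and size at most $1/D$. At most $D^2$ blocks end because of their length. A block that ends because of its size has size above $1/(2D)$, so there are at most $16D^2$ of these. The number of blocks is thus at most $g=18D^2$. Guess the ordered list of their first customers.

Start with $U=\emptyset$ and $\psi=(1,\dots,1)\in\mathbb R^D$. Perform the following round $g$ times, stopping early if $\pi(U)\ge P/2$.

1. Put $y=\psi/\|\psi\|_1$. Give reward $\max\{0,\pi_i-\frac P{32}y^Tw_i\}$ to each $i\notin U$, and reward zero to each $i\in U$.
2. Run Proposition 4 from every guessed customer, with length bound $\Lambda/D^2$ and size bound $1/D$. Let $U'$ be the set of customers of positive reward on the best path found.
3. Add $U'$ to $U$, and multiply each $\psi(l)$ by $1+D\sum_{i\in U'}w_i(l)$.

Suppose the guesses are correct. At the start of a round, $R^*$ has reward at least $P-P/2-8P/32=P/4$. Some block has reward at least $P/(4g)$, so $\pi(U')\ge P/(4g\beta)$. At the end, therefore, $\pi(U)\ge P/(4\beta)$.

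The customers of $U'$ have positive reward, so a round multiplies $\|\psi\|_1$ by
$$1+D\,y^Tw(U')\le\exp\big(32D\,\pi(U')/P\big).$$
Before the last round we have $\pi(U)<P/2$, and hence $\|\psi\|_1\le De^{16D}$. Since $1+s\ge2^s$ on $[0,1]$, we also have $\log_2\psi(l)\ge D\sum_{i\in U}w_i(l)$. The last round adds at most $1/D$ to each coordinate of $w(U)$. Thus, at the end,
$$w(U)\le\frac{16}{\ln2}+\frac{1+\log_2D}D\le25.$$

Visit the guessed customers in order, and traverse each chosen path back and forth. After shortcutting, this gives a route on $U$ of cost at most $c(R^*)+2g\Lambda/D^2\le73c(R^*)$. Lemma 2 with $q=3200$ splits it into routes with
$$w(R)\le1/128+3200D\theta\le1/64.$$
One of them has prize at least $\pi(U)/3200$. We try all guesses, and list every resulting route that satisfies $w(R)\le1/64$. □

**Proposition 11.** *There is an absolute constant $\kappa$ such that, in time $\langle\mathcal I\rangle^{O(D^4)}$, one can find an $\epsilon$-feasible route whose ratio $\pi(R)/c(R)$ is at least $1/\kappa$ times the maximum over all $\epsilon$-feasible routes.*

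*Proof.* List all routes with at most $8D/\theta=O(D^4)$ customers, and keep the $\epsilon$-feasible ones. Their failure probabilities can be computed by enumerating outcomes. Then enumerate the $\langle\mathcal I\rangle^{O(D)}$ templates, test their safety by enumeration, and apply Lemma 10 to each safe one. All routes obtained are $\epsilon$-feasible by Lemma 8. Return the listed route with the best ratio.

Let $R^*$ attain the maximum. By Lemma 3(b), it contains a set $S$ with $\varphi(S)\le\epsilon/8$ and $\pi(S)\ge\pi(R^*)/31$. Take the template of Lemma 9. If the heavy customers carry at least half of $\pi(S)$, the route on them is in the first list and is good enough. Otherwise Lemma 10 applies to the route on the light customers. □

We now cover customers greedily until the simple $O(1/\epsilon)$ bound becomes affordable. The idea of stopping a covering algorithm early in this way is that of Bansal et al. (2009).

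**Theorem 12.** *For independent demands and $\epsilon\le1/2$, a deterministic algorithm finds, in time $\langle\mathcal I\rangle^{O(\log^4(1/\epsilon))}$, a plan of $\epsilon$-feasible routes with cost $O(\log(1/\epsilon))\cdot z_{\rm LP}(\epsilon)$.*

*Proof.* Let $\lambda$ be an optimal solution of the relaxation, with value $z$. Set $\pi_i=c_{0i}\bar d_i/C$. By Lemma 3(a), every $\epsilon$-feasible route has $\pi(R)\le\frac32c(R)$. Hence $\pi(V_+)\le\frac32z$.

Start with $U=V_+$. While $\pi(U)>\epsilon\,\pi(V_+)$, apply Proposition 11 with the prizes outside $U$ set to zero. Shortcut the resulting route to $U$, add it to the plan, and remove its customers from $U$.

Since $\pi(U)=\sum_R\lambda_R\,\pi(R\cap U)$, some $\epsilon$-feasible route has ratio at least $\pi(U)/z$. Let $p_j$ be the prize that remains after $j$ iterations. The $j$-th route then costs at most
$$\kappa z\,\frac{p_{j-1}-p_j}{p_{j-1}}\le\kappa z\min\Big\{1,\ \ln\frac{p_{j-1}}{p_j}\Big\}.$$
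Use the first bound for the last iteration and the second for all others. The total is at most $\kappa z(1+\ln(1/\epsilon))$.

The fractional edge vector defined by $\lambda$ has value at least 2 on every cut. It therefore has value at least $q$ across every partition of $V$ into $q\ge2$ classes, and dominates a point of the spanning tree polytope. Doubling a minimum spanning tree and shortcutting gives a route of cost at most $2z$ on the remaining set $U$.

Apply Lemma 1 to this route with $a_i=\bar d_i/C$. The resulting blocks are $\epsilon$-feasible by Markov's inequality. The routes obtained cost at most $2z+4\pi(U)/\epsilon\le8z$. □

### 3.3. Tightness

We now show that the logarithm is necessary. Demands with five values can force the customers of a route to correspond to pairwise intersecting rectangles. A general covering problem has no such two-dimensional description. We therefore spread it over a network of constant size, in which the rectangles and the travel costs together restrict the useful routes.

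Our use of dyadic-type rectangles, and of random digits exposed one at a time, is inspired by Chen et al. (2009) and Pach & Tardos (2013).

Fix a sufficiently small $\epsilon$ and a rational $\delta$ with $\epsilon<\delta^{11}\le2\epsilon$. Set
$$B=\lfloor\delta^{-1/100}\rfloor\ge4,\qquad f=B^2,\qquad m=8f^6,\qquad T=m^2.$$
Then $\ln B=\Theta(\log(1/\epsilon))$, and
$$10T^3=10\cdot2^{18}B^{72}\le B^{100}\le1/\delta.\tag{5}$$
Let $K$ be a large multiple of $f$, and put $M=K^T$.

**Definition 13.** A *butterfly* has a *node* $(t,z)$ for every *level* $t\in\{0,\dots,T\}$ and every word $z\in[K]^T$. A *switch* of *layer* $t\in[T]$ is obtained by fixing all coordinates of $z$ except the $t$-th. It has $K$ nodes at level $t-1$ and $K$ nodes at level $t$. For each switch and each *colour* $i\in[f]$, the butterfly contains a perfect matching of colour $i$ between these two sets. Parallel edges are allowed. The edges of one colour form $M$ disjoint paths from level $0$ to level $T$, which we call *tracks*.

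We use the following terms.

- For $t\ge1$, the *type* of $(t,z)$ is the element of $[f]$ congruent to $z_t$ modulo $f$. Its *class* is $t\bmod m$. Switches of layer $t$ also have class $t\bmod m$.
- Nodes $(t,z)$ and $(t',z')$ with $t\le t'$ are *compatible* if $z$ and $z'$ agree in all coordinates outside $(t,t']$. The nodes of a track are pairwise compatible.
- Consider the tree of all non-backtracking walks with at most $2T^2$ edges from a node $a$. We call $a$ *good* if, whenever the path between two vertices of this tree uses layer $t$, the corresponding nodes differ in coordinate $t$. In that case distinct vertices give distinct nodes, and we regard the tree as a subgraph of the butterfly.

**Lemma 14.** *For some $K$ there is a butterfly with the following properties.*

*(a) At most $M$ nodes are not good.*

*(b) Let $A$ be a set of tracks, $b$ a class and $j$ a type. Let $\alpha_i(\omega)$ be the fraction of the $K$ tracks of colour $i$ through switch $\omega$ that belong to $A$. Let $X$ be the number of nodes of class $b$ and type $j$ that lie on no track of $A$. Then, for a uniformly random switch $\omega$ of class $b$,*
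$$\mathsf E_\omega\Big[\prod_{i\in[f]}(1-\alpha_i(\omega))\Big]\le\frac{fX}{mM}+\frac1f.$$

*Proof.* Choose all matchings independently and uniformly. We show that both properties hold with probability tending to one as $K\to\infty$.

For (a), explore the tree of a fixed node one edge at a time. It has at most $\Gamma$ edges, where $\Gamma$ does not depend on $K$. A step through layer $t$ can change only coordinate $t$. Call the step *fresh* if it produces a value not yet seen in that coordinate.

If all earlier steps were fresh, the nodes found so far are distinct, so the next edge has not been revealed. Its other end is uniform among at least $K-\Gamma$ nodes of the switch. The step thus fails to be fresh with probability at most $(\Gamma+1)/(K-\Gamma)$. If all steps are fresh, the node is good. The expected number of nodes that are not good is therefore $o(M)$, and Markov's inequality gives (a).

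For (b), name each track by its colour and its initial node. There are $2^{fM}$ choices of $A$. Fix $A$, $b$ and $j$, and reveal the layers in increasing order. For $t\in[T]$ of class $b$, let $X_t$ be the contribution of level $t$ to $X$. The earlier layers determine $\alpha_i(\omega)$ for all switches of layer $t$, and
$$\mathsf E[X_t\mid\text{earlier layers}]=\frac Kf\sum_{\omega\text{ in layer }t}\ \prod_i(1-\alpha_i(\omega)).$$
There are $mM/K$ switches of class $b$. So (b) fails only if
$$\sum_t\big(X_t-\mathsf E[X_t\mid\text{earlier layers}]\big)<-mM/f^2.$$

Reveal the $fM$ edges of each of these $m$ layers one at a time. Exchanging the ends of two edges in a matching changes $X_t$ by at most 2. The sum above is thus the final value of a martingale with at most $fmM$ nonzero increments, each bounded by 2. By Azuma's inequality, the probability of failure is at most
$$\exp\big(-mM/(8f^5)\big)=e^{-fM}.$$
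The union bound $mf\,2^{fM}e^{-fM}$ tends to zero. □

Fix such a butterfly. It depends only on $\epsilon$, so it can be found in constant time.

Let $H$ be a graph of maximum degree less than $B$. Write $N[v]$ for its closed neighbourhoods, $\tau$ for its domination number and $\tau^*$ for its fractional domination number. Greedily choose $\chi:V(H)\to[f]$ that is injective on every $N[v]$.

We construct an instance $\mathcal I(H)$. Its customers are the pairs $(u,a)$, where $u\in V(H)$ and $a$ is a good node of positive level and type $\chi(u)$. We apply the terms level, class and compatible to customers through their nodes. The costs come from the following auxiliary graph.

- For each $v\in V(H)$ and each track $p$ of colour $\chi(v)$, there is a *centre* $(v,p)$ of that colour. Customer $(u,a)$ *belongs* to it if $u\in N[v]$ and $a$ lies on $p$.
- The centre has $m$ *hubs* $(v,p,b)$, one for each class $b$. Each is joined to the centre by an edge of length $m$.
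- Each customer of class $b$ that belongs to $(v,p)$ is joined to $(v,p,b)$ by an edge of length 1.

The cost between two customers is the minimum of $2T$ and their distance in this graph. The cost from the depot to any customer is $T$. These costs satisfy the triangle inequality. By the choice of $\chi$, the following hold.

**(F1)** A customer belongs to at least one centre, and to at most one centre of each colour.

**(F2)** A centre has at most one customer at each level.

To define the demands, number the words from $0$ to $M-1$ in two ways: lexicographically from the first coordinate, and lexicographically from the last. For $a=(t,z)$, let $I_1(a)$ be the interval, in the first numbering, of words that agree with $z$ in coordinates $1,\dots,t$. Let $I_2(a)$ be the interval, in the second numbering, of words that agree with $z$ in coordinates $t+1,\dots,T$. Two nodes are compatible exactly when their intervals $I_s$ intersect for both $s=1$ and $s=2$.

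Set $C=10M$. The customers have independent demands, and a customer at node $a$ has the following distribution.

| Name | Value | Probability |
|---|---|---|
| low 1 | $M+\min I_1(a)$ | $\delta^4$ |
| low 2 | $2M+\min I_2(a)$ | $\delta^5$ |
| high 2 | $8M-\max I_2(a)$ | $\delta^6$ |
| high 1 | $9M-\max I_1(a)$ | $\delta^7$ |
| zero | $0$ | the remainder |

**Lemma 15.** *The customers of an $\epsilon$-feasible set are pairwise compatible. Conversely, every set of at most $T$ pairwise compatible customers is $\epsilon$-feasible.*

*Proof.* The value low $s$ at $a$ and the value high $s$ at $a'$ add up to
$$C+\min I_s(a)-\max I_s(a').$$
For an incompatible pair, this exceeds $C$ for some $s$ and some order of the pair. That event has probability $\delta^{11}>\epsilon$.

For compatible customers this sum never exceeds $C$. Neither does the sum of two low values, or of low 1 and high 2. An overflow thus requires three positive demands, or two high values, or low 2 together with high 1. By (5), its probability is at most
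$$\tfrac16T^3(2\delta^4)^3+\tfrac12T^2(2\delta^6)^2+T^2\delta^{12}\le5T^3\delta^{12}\le\delta^{11}/2\le\epsilon.\qquad\square$$

A route can move cheaply between hubs of the same class by passing through customers. The next lemma is the key step of the reduction. It shows that a feasible route must still pay $\Omega(m)$ for each hub that it needs.

**Lemma 16.** *For every $\epsilon$-feasible route $R$, there is a set of at most $3c(R)/m$ hubs such that each customer of $R$ is adjacent to one of them.*

*Proof.* Cut $R$ greedily into maximal blocks of path length at most $T$. There are at most $1+(c(R)-2T)/T\le c(R)/T$ blocks. It suffices to find $3m$ hubs for each block.

Fix a block. It is visited by a walk $W$ of length at most $T=m^2$ in the auxiliary graph, which starts and ends at customers. Each passage through a centre has length $2m$. Deleting the centres thus cuts $W$ into at most $m/2+1\le m$ subwalks, which we call *legs*. All customers on a leg have the same class.

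Let $\mathcal T$ be the tree of the good node of the first customer. A *turn* of a path in the butterfly is an interior node at which the colour changes.

*Step 1: paths in $\mathcal T$.* For distinct customers $x,x'$ of $W$, take a shortest sequence $x=y_0,y_1,\dots,y_j=x'$ of customers of $W$ in which consecutive customers share a centre. Then $j\le T$. By minimality and (F1), consecutive centres have different colours. By (F2), consecutive customers have different levels. The corresponding track segments therefore form a nonempty non-backtracking walk with at most $T^2$ edges. Its turns are exactly the nodes of $y_1,\dots,y_{j-1}$.

Taking $x$ to be the first customer shows that the nodes of all customers of $W$ lie in $\mathcal T$ at depth at most $T^2$. Since $\mathcal T$ has depth $2T^2$, every walk just constructed is a path in $\mathcal T$. If $x$ and $x'$ lie on one leg, the same argument applies to a shortest sequence within that leg. As paths in a tree are unique, we obtain two facts.

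**(P1)** Distinct customers of $W$ have distinct nodes. If the path in $\mathcal T$ between their nodes has a single colour, they share a centre of that colour.

**(P2)** If two customers lie on one leg, every turn of the path between their nodes has their class.

*Step 2: the block lies on one path.* The customers of the block have distinct nodes, which are pairwise compatible by Lemma 15. Hence they have distinct levels $t_1<t_2<\cdots$. The nodes at levels $t_j$ and $t_{j+1}$ agree outside $(t_j,t_{j+1}]$. Since the root of $\mathcal T$ is good, the path between them uses only layers in this range. These ranges are disjoint, so the paths concatenate without backtracking. They form a path $\Pi$ in $\mathcal T$ that meets the nodes of the block in order of level.

*Step 3: runs.* For each class that occurs in the block, list its customers along $\Pi$. Cut the list greedily into maximal *runs* such that the subpath between the ends of a run has a single colour. By (P1) and (F1), the customers of a run belong to a common centre, so they are adjacent to a common hub. It remains to show that there are at most $3m$ runs.

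To each run other than the last of its class, assign a *span*. This is the subpath of $\Pi$ from its first customer to the first customer of the next run. Every span has a turn, and the levels of its ends differ by at least $m$. Spans of the same class share no edge. Call a span *pure* if all its turns have the class of its run, and *mixed* otherwise.

Suppose that a class has $j$ mixed spans. Take the first customer of each of these spans, and the last customer of the class. Any two of these $j+1$ customers are separated by a turn of another class. By (P2), no leg contains two of them. Summing over the classes, the number of last runs plus the number of mixed spans is at most the number of legs, and so at most $m$.

Finally, no edge of $\Pi$ lies in three pure spans. Indeed, three such spans would have different classes, and one would be contained in the union of the other two. A turn of that span would then be a turn or an end of another span, and so would have two different classes.

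It follows that every integer in $[T]$ lies in the range $(t,t']$ between the end levels of at most two pure spans. Each range has length at least $m$, so there are at most $2T/m=2m$ pure spans. Altogether there are at most $3m$ runs. □

**Theorem 17.** *There are absolute constants $c_0,\epsilon_0>0$ such that the following hold for every fixed $\epsilon\le\epsilon_0$. They hold even if the demands are independent, each takes at most five values, and all costs and the capacity are bounded by a function of $\epsilon$.*

*(a) Unless P = NP, CC-VRPSD has no polynomial-time approximation algorithm with ratio $c_0\ln(1/\epsilon)$.*

*(b) Some instance satisfies $z_{\rm CC}(\epsilon)\ge c_0\ln(1/\epsilon)\,z_{\rm LP}(\epsilon)$.*

*Proof.* The instance $\mathcal I(H)$ has the stated form and is constructed in polynomial time.

By (F2) and Lemma 15, the customers of a centre form an $\epsilon$-feasible set. Doubling the edges to its hubs and customers shows that they can be served at cost at most $2T+2(m^2+T)=6T$. Given a dominating set, use the $M$ centres $(v,p)$ of each of its vertices $v$. These cover all customers. Likewise, a fractional dominating set gives a fractional cover. Excess coverage is removed by shortcutting, so
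$$z_{\rm CC}(\epsilon)\le6TM\tau,\qquad z_{\rm LP}(\epsilon)\le6TM\tau^*.\tag{6}$$

Conversely, consider a plan of $\epsilon$-feasible routes with cost $z$. Lemma 16 selects at most $3z/m$ hubs that are together adjacent to all customers. Some class $b$ has at most $3z/T$ of them. For $v\in V(H)$, let $A_v$ be the set of tracks $p$ for which $(v,p,b)$ is selected. Let $\alpha_v(\omega)$ be the number of tracks of $A_v$ through $\omega$, divided by $K$.

Choose a uniformly random switch $\omega$ of class $b$. Then choose each $v\in V(H)$ independently with probability $\alpha_v(\omega)$. Every track meets one switch in each layer, so the expected number of chosen vertices is
$$\sum_v|A_v|/M\le3z/(TM).$$

Fix $u\in V(H)$, and put $A=\bigcup_{v\in N[u]}A_v$. The sets in this union have different colours. Every good node $a$ of class $b$ and type $\chi(u)$ lies on a track of $A$, because $(u,a)$ is a customer. Lemma 14, with $X\le M$, shows that $u$ is undominated with probability
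$$\mathsf E_\omega\Big[\prod_{v\in N[u]}(1-\alpha_v(\omega))\Big]\le\frac fm+\frac1f\le\frac2{B^2}.$$
Add all undominated vertices. Since $|V(H)|\le B\tau$ and $B\ge4$, we get a dominating set of expected size at most
$$\frac{3z}{TM}+\frac\tau2.\tag{7}$$

A set of at most this size can be found in polynomial time. A block in Lemma 16 has at most $T$ customers, each adjacent to at most $B$ hubs, so its hubs can be found by enumeration. We then try every $\omega$ and use conditional expectations.

By (6) and (7), a $\rho$-approximation for CC-VRPSD gives an $(18\rho+\frac12)$-approximation for dominating set in $H$. Since $\ln B=\Theta(\log(1/\epsilon))$, Proposition 5 proves (a).

Bound (7) is at least $\tau$, so $z_{\rm CC}(\epsilon)\ge TM\tau/6$. With (6), this gives $z_{\rm CC}(\epsilon)/z_{\rm LP}(\epsilon)\ge\tau/(36\tau^*)$. Let $H$ be a uniformly random graph on $B$ vertices. With probability tending to one, all degrees are at least $B/3$, so $\tau^*\le3$. For $s=\lfloor\frac12\log_2B\rfloor$, a dominating set of size $s$ exists with probability at most $B^s(1-2^{-s})^{B-s}$, which tends to zero. This proves (b). □

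Theorem 6 carries both bounds over to the other two approaches.

**Corollary 18.** *For independent demands, consider 2S-VRPSD with a fixed penalty $\gamma\ge2$, and put $\sigma=\gamma$. Alternatively, consider 2SCC-VRPSD with fixed $\epsilon\le1/2$ and $\gamma\ge1$, and put $\sigma=\max\{\gamma,1/\epsilon\}$. In both cases there is a polynomial-time $O(\log\sigma)$-approximation. There is also an absolute constant $c_1>0$ such that, for sufficiently large $\sigma$, no polynomial-time algorithm has ratio $c_1\ln\sigma$ unless P = NP.*

*Proof.* Apply Theorem 12 with tolerance $1/\sigma$, and convert its plan as in the proof of Theorem 6. By (2), this loses a factor of at most 50.

Conversely, the proof of Theorem 6 turns a $\rho$-approximate plan for either model into a $50\rho$-approximate plan for CC-VRPSD with tolerance $1/\sigma$. The conversion needs the failure probability at each customer. On the instances of Theorem 17 the capacity is constant, so these probabilities can be computed in polynomial time by convolution. □

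## 4. Conclusion

We compared three approaches to the VRPSD on metric instances with independent demands bounded by the capacity and a free number of routes. A tolerance $\epsilon$ and a recourse penalty $1/\epsilon$ give the same optimal value up to absolute constants. For small fixed $\epsilon$ they also have the same approximation threshold, namely $\Theta(\log(1/\epsilon))$. In this setting, the order of the best approximation ratio is determined by the reliability requested, whichever model is used to request it.

Our constants are large, and the lower bound applies only to very small $\epsilon$, so these results do not predict performance at values such as $\epsilon=0.05$. Two questions remain open. The exponent in our running time grows with $1/\epsilon$, and we do not know whether the same ratio is possible in time polynomial in $\langle\mathcal I\rangle$ and $1/\epsilon$. Also, the lower bound uses a specially constructed metric, and the threshold for Euclidean instances may be smaller.
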